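\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\def\Z{{\mathbb{Z}}}
\def\R{{\mathbb{R}}}
\def\N{{\mathbb{N}}}
\def\x{{\mathbf{x}}}
\def\f{{\mathbf{f}}}
\def\A{{\mathscr{A}}}
\def\B{{\mathscr{B}}}
\def\Lie{{\mathcal{L}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Term Sparsity with Arbitrary Chordal Extensions in the Moment-SOS Hierarchy for Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The term-sparse sum-of-squares hierarchy for the maximum positively invariant (MPI) set has a convergence guarantee only for maximal chordal extensions, the most expensive choice. In this paper we prove convergence for every choice, assuming a ball or box constraint. Let $n$ be the number of states and $d$ the relaxation order, and let all multipliers take part in the support update. If $2d>n$, the procedure reaches the sign symmetry blocks and the dense bound within an explicit number of steps that does not depend on $d$. In any dimension, for constraint sets including boxes, balls and polytopes, it reaches the dense bound of order $\lfloor 2d/3\rfloor$. The threshold $2d>n$ for the blocks and the factor $2/3$ are both optimal. For the original support update we prove convergence to the volume of the MPI set, at a fixed number of steps, when the constraints are even in each variable. An example shows that this hypothesis cannot be dropped.
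\end{abstract}

\section{Introduction}\label{intro}

Many questions about a polynomial dynamical system can be written as linear programs over measures or functions, and then approximated by moment-sum-of-squares (moment-SOS) relaxations. This has been done for optimal control \cite{ocp}, the region of attraction \cite{roa}, the maximum positively invariant (MPI) set \cite{mpi} and extreme events \cite{extreme}. The resulting semidefinite programs (SDPs) grow quickly with the number $n$ of states and the relaxation order $d$, so structure has to be exploited.

Wang, Schlosser, Korda and Magron \cite{wskm} did so by adapting the term sparsity method TSSOS \cite{tssos,chordal} to dynamical systems. Their procedure alternates support extension and chordal extension, and yields bounds $\theta_d^{s,l}$ on the volume of the MPI set, where $s$ and $l$ count steps. Their main result \cite[Theorem 3.10]{wskm} states that, with \emph{maximal} chordal extensions, the blocks converge to those given by the sign symmetries, and $\theta_d^{s,l}$ equals the dense bound $\theta_d$ for large $s,l$. No bound on $s,l$ is given.

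Smaller chordal extensions give cheaper SDPs, and they are the fastest option on the fluid model in \cite{wskm}. They fall outside that theorem, and the same gap exists in static optimization; see \cite[Remark 4.4]{chordal}, the unconstrained counterexample \cite[Example 3.5]{chordal}, and the survey \cite{survey}. Later work combines term sparsity with general finite symmetry groups \cite{klep,brosch}, and \cite{klep} also treats the MPI set. The recent paper \cite{brosch} still notes that smaller extensions are not guaranteed to recover the dense bound.

We obtain guarantees that hold for all chordal extensions, under the usual ball or box constraint. Our contributions are the following.

(1) We update the first support set of \cite{wskm} by the rule that \cite{wskm} already uses for the second one. For maximal extensions this does not change the limit. If $2d>n$, then for \emph{every} choice of extensions the sign symmetry blocks and the value $\theta_d$ are reached with $l=1$ and $s=O(d_0+n\log n)$, where $d_0$ is the lowest admissible order (Theorem~\ref{main}(i)).

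(2) With no restriction on $n$, and for constraint sets including boxes, balls and polytopes, every choice eventually gives $\theta_d\le\theta_d^{s,l}\le\theta_{\lfloor 2d/3\rfloor}$ (Theorem~\ref{main}(ii)). The factor $2/3$ is optimal, and so is the condition $2d>n$ for reaching the blocks (Section~\ref{example}).

(3) For the unmodified procedure of \cite{wskm} and constraints that are even in each variable, $\theta_d^{s,1}$ tends to the volume of the MPI set as $d\to\infty$, for every choice of extensions and a fixed $s$ depending only on the vector field (Theorem~\ref{basic-thm}). All MPI computations in \cite{wskm} have such constraints. For other constraints the unmodified procedure can fail to converge.

The proofs use only the fact that a cycle of length four must receive a chord. We build cycles for which either chord produces the monomial we need, or at least its parity. Related ideas are the chordal covers of Cayley graphs in \cite{fsp}, and the fact that a connected vertex-transitive chordal graph is complete \cite[Corollary 2.2]{brosch}. Our graphs are not vertex-transitive, and their truncation by degree is the source of the two thresholds. The projection argument of Lemma~\ref{proj} is adapted from \cite{tssos,wskm}. For (3) we also pass to a quotient of the system, in the spirit of the subsystem decompositions of \cite{subsys}.

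Section~\ref{pre} fixes notation and recalls two known results. Section~\ref{ts} describes the procedure and proves the convergence theorems. Section~\ref{example} contains examples, including those that establish sharpness, and Section~\ref{con} concludes.

\section{Notation and preliminaries}\label{pre}

We identify a monomial $\x^\alpha$ in $\x=(x_1,\ldots,x_n)$ with its exponent $\alpha\in\N^n$. Put $|\alpha|=\sum_i\alpha_i$ and $\N^n_d=\{\alpha\in\N^n:|\alpha|\le d\}$, and note that $\N^n_{a+b}=\N^n_a+\N^n_b$. The unit vectors are $e_1,\ldots,e_n$, and $\eta\le\delta$ is meant entrywise. The set of exponents of a polynomial $q$ is $\supp(q)$, and $\R[S]$ is the space of polynomials with support in $S$.

The \emph{parity} of $\alpha$ is its reduction $\bar\alpha\in\Z_2^n=\{0,1\}^n$ modulo $2$. Addition in $\Z_2^n$ is written $\oplus$, and $\langle U\rangle$ is the span of $U\subseteq\Z_2^n$. An element $u\in\Z_2^n$ is also read as an exponent and as a subset of $\{1,\ldots,n\}$. Once the order $d$ is fixed, we put
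\[
[u]\coloneqq\{\alpha\in\N^n_{2d}:\bar\alpha=u\}.
\]
For exponents of equal parity, $\dist(\alpha,\alpha')\coloneqq\frac12\sum_i|\alpha_i-\alpha'_i|$.

Let $G$ be a graph whose nodes are exponents. We write $\beta\sim\gamma$ if $\beta$ and $\gamma$ are equal or adjacent, and set $\supp(G)=\{\beta+\gamma:\beta\sim\gamma\}$. The cone $\Sigma[G]$ consists of the polynomials $\sum_{\beta,\gamma}Q_{\beta\gamma}\x^{\beta+\gamma}$ whose Gram matrix $Q$ is positive semidefinite (PSD) and satisfies $Q_{\beta\gamma}=0$ unless $\beta\sim\gamma$.

A graph is \emph{chordal} if it has no induced cycle of length at least four. A \emph{chordal extension} $G'$ of $G$ is a chordal graph on the same nodes that contains $G$ and, as in \cite{wskm}, joins no two components of $G$. The \emph{maximal} extension completes every component. An extension is \emph{minimal} if it contains no other one. Any chordal graph on the same nodes that contains $G$ also contains a minimal extension of $G$, because deleting its edges between different components of $G$ keeps it chordal.

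\begin{lemma}\label{four}
If $\beta_1\sim\beta_2\sim\beta_3\sim\beta_4\sim\beta_1$ in $G$, then for every chordal extension $G'$ the set $\supp(G')$ contains $\beta_1+\beta_3$ or $\beta_2+\beta_4$.
\end{lemma}
\begin{IEEEproof}
If the four nodes are distinct, they form a cycle, which has a chord in $G'$. If two of them coincide, then $\beta_1\sim\beta_3$ or $\beta_2\sim\beta_4$ already in $G$.
\end{IEEEproof}

\begin{theorem}[\cite{agler}, Theorem 2.3]\label{agler}
If $G$ is chordal, every element of $\Sigma[G]$ is a sum of squares of polynomials, each supported on a clique of $G$.
\end{theorem}

A \emph{quadratic module} of a commutative $\R$-algebra is a subset that contains $1$ and is closed under addition and under multiplication by squares.

\begin{theorem}[\cite{jacobi}; \cite{marshall}, Proposition 5.2.3 and Theorem 5.4.4]\label{jacobi}
Let $\mathcal Q$ be a quadratic module of a commutative $\R$-algebra $A$. Call $a\in A$ bounded if $N\pm a\in\mathcal Q$ for some $N\in\N$. The bounded elements form a subalgebra, and $a$ is bounded whenever $a^2$ is. If all elements are bounded, then $\mathcal Q$ contains every $a$ such that $\chi(a)>0$ for all algebra homomorphisms $\chi:A\to\R$ that are nonnegative on $\mathcal Q$.
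\end{theorem}

\section{Exploiting term sparsity with arbitrary chordal extensions}\label{ts}

Consider a polynomial system $\dot\x=\f(\x)$ and a constraint set
\[
X=\{\x\in\R^n:p_j(\x)\ge0,\ j=1,\ldots,m\},
\]
where the $p_j$ are nonzero polynomials. Put $p_0=1$ and
\begin{gather*}
r_j=\lceil\deg(p_j)/2\rceil,\qquad d_p=\max_j\deg(p_j),\\
d_f=\max\{1,\deg(f_1),\ldots,\deg(f_n)\},\\
d_0=\lceil\max\{d_p,d_f+1\}/2\rceil.
\end{gather*}
The following assumption is in force throughout. It can be met for any compact $X$ by adding a redundant ball constraint.

\begin{assumption}\label{ball}
Every variable occurs in some constraint of the form $p_j=C-\sum_{i\in I}x_i^2$ with $C>0$ and $I\subseteq\{1,\ldots,n\}$.
\end{assumption}

The MPI set $X_\infty$ consists of the points whose trajectories remain in $X$ for all $t\ge0$. Let $\Lie v=\nabla v\cdot\f$ and fix a discount factor $\rho>0$. For $2d\ge\max\{d_p,d_f\}$, the dense bound $\theta_d$ is the infimum of $\int_Xw\,\mathrm d\x$ subject to
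\begin{equation}\label{sos}
\begin{aligned}
\rho v-\Lie v&=\textstyle\sum_{j=0}^ma_jp_j,\\
w&=\textstyle\sum_{j=0}^mb_jp_j,\\
w-v-1&=\textstyle\sum_{j=0}^mc_jp_j.
\end{aligned}
\end{equation}
Here $\deg(v)\le2d+1-d_f$, $\deg(w)\le2d$, and $a_j,b_j,c_j$ are SOS polynomials of degree at most $2(d-r_j)$. Along a trajectory that remains in $X$, the function $e^{-\rho t}v$ is nonincreasing and tends to $0$. Hence $v\ge0$ and $w\ge1$ on $X_\infty$, and $\theta_d\ge\vol(X_\infty)$. By \cite{mpi}, $\theta_d\to\vol(X_\infty)$.

Write $f_i=\sum_\nu g_{\nu,i}\x^{\nu+e_i}$, where $\nu$ runs over a finite subset of $\Z^n$ and $g_\nu\in\R^n\setminus\{0\}$. Then $-1\le\sum_i\nu_i\le d_f-1$ and
\begin{equation}\label{lie}
\Lie\x^\alpha=\textstyle\sum_\nu(\alpha\cdot g_\nu)\,\x^{\alpha+\nu}.
\end{equation}
For $S\subseteq\N^n$ let $L(S)=\bigcup_{\alpha\in S}\supp(\Lie\x^\alpha)$. For finite $S$, this is the support of $\Lie v$ for a generic $v\in\R[S]$.

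We now recall the procedure of \cite{wskm}. Fix $d\ge d_0$.\footnote{This excludes only the case $2d=d_f$, in which even maximal extensions can miss the sign symmetry blocks: take $\dot x=x^2$, $p_1=1-x^2$, $d=1$. We also index the $j$-th Gram matrix by $\N^n_{d-r_j}$, as the degree bound in \eqref{sos} requires, and discard initial exponents of degree above $2d$.} Let $\Gamma_j(S)$ be the graph on $\N^n_{d-r_j}$ in which distinct nodes $\beta,\gamma$ are adjacent if $\beta+\gamma+\supp(p_j)$ meets $S$. With $\A=\bigcup_{j\ge1}\supp(p_j)$, put
\begin{align*}
\A_d^1&=(\A\cup L(\A)\cup2\N^n)\cap\N^n_{2d},\\
G_{d,j}^s&=\Gamma_j\bigl(\A_d^s\cup L(\A_d^s\cap\N^n_{2d+1-d_f})\bigr).
\end{align*}
The next support set is given by one of the two rules
\begin{align}
\A_d^{s+1}&=\supp((G_{d,0}^s)'),\label{basic}\\
\A_d^{s+1}&=\textstyle\bigcup_{j=0}^m\bigl(\supp(p_j)+\supp((G_{d,j}^s)')\bigr).\label{full}
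\end{align}
The \emph{basic update} \eqref{basic} is the rule of \cite{wskm}. The \emph{full update} \eqref{full} is the rule of \cite{library}, and \cite{wskm} uses it for a second chain of supports:
\begin{gather*}
\B_d^{s,1}=\A_d^s,\qquad H_{d,j}^{s,l}=\Gamma_j(\B_d^{s,l}),\\
\B_d^{s,l+1}=\textstyle\bigcup_{j=0}^m\bigl(\supp(p_j)+\supp((H_{d,j}^{s,l})')\bigr).
\end{gather*}
The sparse bound $\theta_d^{s,l}$ is obtained by requiring in \eqref{sos} that $v\in\R[\A_d^s]$, $w\in\R[\B_d^{s,l}]$, $a_j\in\Sigma[(G_{d,j}^s)']$ and $b_j,c_j\in\Sigma[(H_{d,j}^{s,l})']$. Clearly $\theta_d^{s,l}\ge\theta_d$.

A \emph{run} is any choice of all these chordal extensions. We assume no consistency between the choices made for different graphs or different orders. In every run the support sets lie in $\N^n_{2d}$, the sets $\A_d^s$ increase with $s$, and
\begin{equation}\label{contain}
\begin{gathered}
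\A_d^s\subseteq\B_d^{s,l},\qquad L(\A_d^s\cap\N^n_{2d+1-d_f})\subseteq\A_d^{s+1},\\
\Gamma_j(\A_d^s)\subseteq(G_{d,j}^s)'\cap(H_{d,j}^{s,l})'.
\end{gathered}
\end{equation}

In the setting of \cite[Theorem 3.10]{wskm}, the choice of update does not affect the limit. The parity argument below is of the kind used for \cite[Theorem 6.5]{tssos}.

\begin{proposition}\label{same}
With maximal chordal extensions, the sets $\A_d^s$ have the same limit under \eqref{basic} and \eqref{full}.
\end{proposition}
\begin{IEEEproof}
Let $S$ be the limit under \eqref{basic}. Then $\supp(\Gamma_0(S)')=S$, so $\Gamma_0(S)'=\Gamma_0(S)$, and $\sim$ is transitive in this graph.

Let $|\eta|\le2d-2$. If $d\ge2$, write $\eta=\beta+\gamma$ with $|\beta|\le d-2$ and $|\gamma|\le d$. Since $\beta\sim\beta+2e_i$, we have $\eta\in S$ if and only if $\eta+2e_i\in S$. This is trivial for $d=1$. So within $\N^n_{2d}$, membership in $S$ depends only on parity.

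Next let $|\alpha+\alpha'|\le2d$, with $|\alpha'|\le d$, say. Write $\alpha=\beta+\gamma$ with $|\beta|\le d$ and $|\gamma|\le d-|\alpha'|$. Transitivity on the nodes $\beta,\gamma,\gamma+\alpha'$ shows that if two of $\alpha,\alpha',\alpha+\alpha'$ lie in $S$, so does the third. As $\A\subseteq S$, each $\Gamma_j(S)$ is therefore an induced subgraph of $\Gamma_0(S)$, hence its own maximal extension, and $\supp(p_j)+\supp(\Gamma_j(S))\subseteq S$. Thus $S$ is fixed by \eqref{full}. With maximal extensions both updates are monotone maps and the full one dominates the basic one, which gives the claim.
\end{IEEEproof}

\vspace{1em}
\noindent{\bf Sign symmetry.}
Let $R$ be the set of sign symmetries, that is, of those $\mathbf r\in\Z_2^n$ for which changing the signs of the variables in $\mathbf r$ fixes all the polynomials $p_j$ and $x_if_i$. Let $U$ be the set of parities of the exponents of these polynomials. The exponents of the monomials invariant under $R$ then form the set
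\[
R^\perp=\{\alpha\in\N^n:\bar\alpha\in\langle U\rangle\}.
\]
Nodes $\beta,\gamma$ lie in the same \emph{sign symmetry block} if $\beta+\gamma\in R^\perp$. The next lemma extends the argument of \cite[Theorem 3.8]{wskm} from $\langle U\rangle$ to sets of parities that need not be groups.

\begin{lemma}\label{proj}
Let $\max\{d_p,d_f\}\le2k\le2d$. Suppose that $P\subseteq\Z_2^n$ contains $0$ and has the following properties.
\begin{enumerate}
\item[P1.] If $u,u'\in P$ and $|u|,|u'|,|u\oplus u'|\le2k$, then $u\oplus u'\in P$.
\item[P2.] If $u\in P$, $u'\in U$ and $|u\cup u'|\le2k+1$, then $u\oplus u'\in P$.
\item[P3.] If $|\alpha|\le2k$ and $\bar\alpha\notin P$, then $\int_X\x^\alpha\,\mathrm d\x=0$.
\item[P4.] If $|\alpha|\le2k$ and $\bar\alpha\in P$, then $\alpha\in\A_d^s$.
\end{enumerate}
Then $\theta_d^{s,l}\le\theta_k$ for all $l\ge1$, under either update.
\end{lemma}
\begin{IEEEproof}
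Let $\Pi$ be the linear map that deletes the terms whose parity is not in $P$. Since $(u\oplus u')\cup u'=u\cup u'$, property P2 gives
\begin{equation}\label{iff}
u\in P\iff u\oplus u'\in P
\end{equation}
whenever $u'\in U$ and $|u\cup u'|\le2k+1$. Hence $\Pi(\sigma p_j)=\Pi(\sigma)p_j$ if $\deg(\sigma p_j)\le2k$.

Let $|\alpha|\le2k+1-d_f$. An exponent of $\Lie\x^\alpha$ has the form $\alpha-e_i+\mu$ with $\alpha_i>0$ and $\mu\in\supp(f_i)$. Its parity is $\bar\alpha\oplus u'$, where $u'=\bar\mu\oplus e_i\in U$. Every variable in $\bar\alpha\cup u'$ divides $\x^{\alpha+\mu}$, so $|\bar\alpha\cup u'|\le2k+1$. By \eqref{iff}, $\Pi\Lie v=\Lie\Pi v$ if $\deg(v)\le2k+1-d_f$.

Now apply $\Pi$ to all polynomials of a feasible point of order $k$. The identities \eqref{sos} are preserved, and so is the objective value, by P3. By P1, the condition $\bar\beta\oplus\bar\gamma\in P$ is an equivalence relation on $\N^n_k$. A Gram matrix of $\Pi a_j$ is obtained from that of $a_j$ by keeping the diagonal blocks of this relation, so it is PSD. If its entry $(\beta,\gamma)$ is nonzero, then $\beta+\gamma+\supp(p_j)\subseteq\A_d^s$ by \eqref{iff} and P4. Thus $\Pi a_j\in\Sigma[\Gamma_j(\A_d^s)]$, and likewise for $b_j,c_j$. Finally $\Pi v,\Pi w\in\R[\A_d^s]$ by P4. By \eqref{contain}, the new point is feasible for $\theta_d^{s,l}$.
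\end{IEEEproof}

The set $P=\langle U\rangle$ satisfies P1--P3 for every $k$. Indeed, if $\alpha\notin R^\perp$, some sign symmetry preserves $X$ and changes the sign of $\x^\alpha$.

\vspace{1em}
\noindent{\bf Finite convergence for the full update.}
The first lemma fills parity classes, and the second one adds them.

\begin{lemma}\label{shift}
In every run with the full update, the following hold.
\begin{enumerate}
\item[(a)] If $\alpha\in\A_d^s$ and $\alpha'\in[\bar\alpha]$, then $\alpha'\in\A_d^{s+\dist(\alpha,\alpha')}$.
\item[(b)] $[u]\subseteq\A_d^{2d_0+1}$ for all $u\in U\cup\{0\}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Let $|\eta|\le2d-2$, and suppose that $\eta$ or $\eta+2e_i$ lies in $\A_d^s$. By Assumption~\ref{ball}, some quadratic $p_j$ has $0,2e_i\in\supp(p_j)$. Write $\eta=\beta+\gamma$ with $\beta,\gamma\in\N^n_{d-1}$. Then $\beta\sim\gamma$ in $G_{d,j}^s$, so both $\eta$ and $\eta+2e_i$ lie in $\A_d^{s+1}$. Going down from $\alpha$ to the entrywise minimum of $\alpha$ and $\alpha'$, and then up to $\alpha'$, takes $\dist(\alpha,\alpha')$ such moves.

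(b) We have $[0]\subseteq\A_d^1$, so let $u\ne0$. Let $\mu=u+2\kappa$ be an exponent of some $p_j$ or $x_if_i$, and let $\tau=u+2\delta\in[u]$. Then $|\kappa|\le d_0-1$ and $|\delta|\le d-1$. Choose an exponent $\eta\le\delta$ with $|\eta|=\min\{|\delta|,d-d_0\}$. Then
\[
\dist(\mu+2\eta,\tau)\le|\kappa|+|\delta-\eta|\le2d_0-2.
\]
If $\mu\in\supp(p_j)$, then $\eta$ is a node of $G_{d,j}^1$, so $\mu+2\eta\in\A_d^2$. Otherwise $\mu=\nu+2e_i$ with $g_{\nu,i}\ne0$. The exponents $2\eta$ and $2\eta+2e_i$ lie in $\A_d^1\cap\N^n_{2d+1-d_f}$, and they are not both orthogonal to $g_\nu$. By \eqref{lie} and \eqref{contain}, $\A_d^2$ contains $\mu+2\eta-2e_i$ or $\mu+2\eta$. In all cases $\A_d^2$ has an element of $[u]$ within distance $2d_0-1$ of $\tau$, and (a) applies.
\end{IEEEproof}

\begin{lemma}\label{add}
Consider a run with the full update in which $[u],[u']\subseteq\A_d^s$. Suppose that
\begin{enumerate}
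\item[(a)] $|u\cup u'|<2d$, or
\item[(b)] $|u|,|u'|,|u\oplus u'|\le2k$ for an integer $k$ with $3k\le2d$.
\end{enumerate}
Then $[u\oplus u']\subseteq\A_d^{s+n+2}$.
\end{lemma}
\begin{IEEEproof}
Put $z=u\oplus u'$ and $N=|u\cup u'|$. We may assume $z\ne0$. Split $u\cup u'$ into the three parts $u\setminus u'$, $u'\setminus u$ and $u\cap u'$, and let $o$ be the number of parts of odd size. Let $y$ consist of half of each part, rounded down, and put
\[
y_1=y,\quad y_2=y\oplus u,\quad y_3=y\oplus z,\quad y_4=y\oplus u'.
\]
Each of $y_2,y_3,y_4$ arises by complementing $y$ in two of the parts. So $D\coloneqq\max_i|y_i|$ satisfies
\[
2D\le N-o+2\min\{o,2\}\le N+2.
\]

We claim that $D\le d$. In case (a) this follows from $2D\le2d+1$. In case (b), $2N=|u|+|u'|+|z|\le6k\le4d$. So either (a) holds, or $N=3k=2d$ and all three parts have size $k$. In the latter case $k$ is even, so $o=0$ and $2D\le N=2d$.

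Let $\tau=z+2\delta\in[z]$, and choose an exponent $\eta\le\delta$ with $|\eta|=\min\{|\delta|,d-D\}$. The exponents $\beta_i=y_i+\eta$ lie in $\N^n_d$, and the sums of cyclically consecutive ones lie in $[u]\cup[u']$. By Lemma~\ref{four} applied to $G_{d,0}^s$, the set $\A_d^{s+1}$ contains $\beta_1+\beta_3$ or $\beta_2+\beta_4$. Either sum has the form $z+2\kappa+2\eta$ with $\kappa\in\N^n$ and $|\kappa|\le D-|z|/2$. Since $|\delta|\le d-|z|/2$, we also have $|\delta-\eta|\le D-|z|/2$. The distance from this sum to $\tau$ is therefore at most $2D-|z|\le n+1$, and Lemma~\ref{shift}(a) finishes the proof.
\end{IEEEproof}

These lemmas give our main result.

\begin{theorem}\label{main}
Let $d\ge d_0$ and $l\ge1$. With the full update, the following hold for every choice of chordal extensions.

(i) Suppose that $2d>n$ and
\[
s\ge2d_0+1+(n+2)\lceil\log_2n\rceil.
\]
Then $\A_d^s=\B_d^{s,l}=R^\perp\cap\N^n_{2d}$, the maximal cliques of all the graphs $(G_{d,j}^s)'$ and $(H_{d,j}^{s,l})'$ are the sign symmetry blocks, and $\theta_d^{s,l}=\theta_d$.

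(ii) Let $n$ be arbitrary. Suppose that for each $i$, either $e_i\in\A$ or $X$ is invariant under $x_i\mapsto-x_i$. Let $k$ be an integer with $2k\ge\max\{d_p,d_f\}$ and $3k\le2d$. Then
\[
\theta_d\le\theta_d^{s,l}\le\theta_k
\]
for all $s\ge2d_0+1+(n+2)(n+1)^{2k+1}$.
\end{theorem}
\begin{IEEEproof}
(i) Put $S=R^\perp\cap\N^n_{2d}$. Condition (a) of Lemma~\ref{add} holds for all $u,u'$. By Lemma~\ref{shift}(b) and induction on $t$, we have $[u]\subseteq\A_d^{2d_0+1+(n+2)t}$ whenever $u$ is a sum of at most $2^t$ elements of $U$. Each element of $\langle U\rangle$ is a sum of at most $n$ elements of $U$, so $S\subseteq\A_d^s$.

Conversely, $\A_d^1\subseteq S$ and $L(R^\perp)\subseteq R^\perp$. The graph $\Gamma_j(S)$ is the disjoint union of the complete graphs on the sign symmetry blocks. It therefore contains every chordal extension of each of its subgraphs, and $\supp(p_j)+\supp(\Gamma_j(S))\subseteq S$. By induction, all support sets of the run lie in $S$ and all its graphs lie in the $\Gamma_j(S)$. With \eqref{contain}, this proves the statements on supports and cliques. Lemma~\ref{proj} with $P=\langle U\rangle$ and $k=d$ gives $\theta_d^{s,l}=\theta_d$.

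(ii) Let $P$ be the smallest set that contains $U\cup\{0\}$ and satisfies P1 and P2. Every $u\in P$ has $|u|\le2k+1$, so $P$ has at most $(n+1)^{2k+1}$ elements. It is built from $U\cup\{0\}$ by adjoining one element at a time, using P1 or P2. A use of P1 falls under Lemma~\ref{add}(b). A use of P2 falls under Lemma~\ref{add}(a), because $d\ge k+1$. Together with Lemma~\ref{shift}(b), this gives P4 for the stated $s$.

To check P3, let $|\alpha|\le2k$ and $J=\{i:e_i\in\A\}$. If $\bar\alpha\subseteq J$, then $\bar\alpha\in P$, as we can add the vectors $e_i\in U$, $i\in\bar\alpha$, one by one using P2. Otherwise $\x^\alpha$ is odd in a variable in which $X$ is symmetric, and its integral vanishes. Lemma~\ref{proj} now applies.
\end{IEEEproof}

\begin{remark}
By Proposition~\ref{same}, part (i) contains the conclusion of \cite[Theorem 3.10]{wskm} when $2d>n$ and $d\ge d_0$; that theorem is not used here. The hypothesis on $X$ in part (ii) holds if the $p_j$ are even in each variable. It also holds if they involve only the monomials $1,x_i,x_i^2$, which covers boxes, balls and polytopes. It is needed only for P3. For any other $X$, the inequalities of (ii) hold for large $s$ once the exponents $\alpha\in\N^n_{2k}$ with $\int_X\x^\alpha\,\mathrm d\x\ne0$ are added to $\A_d^1$: include their parities among the generators of $P$ and use Lemma~\ref{shift}(a).
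\end{remark}

\begin{remark}
The proof also covers the static hierarchy of \cite[Section 2.2]{library} for minimizing a polynomial $q$ over $X$. That hierarchy applies the full update, without $L$, to the initial support $\supp(q)\cup\A\cup2\N^n_d$. Let $U$ be the set of parities of this support. Lemmas~\ref{shift}(a) and~\ref{add} do not involve $L$, and the map $\Pi$ turns a dense certificate $q-\lambda=\sum_j\sigma_jp_j$ into a sparse one. So under Assumption~\ref{ball}, and for any chordal extensions, the sparse SOS bound of order $d$ eventually equals the dense one if $2d>n$. It is eventually at least the dense bound of order $k$ if $3k\le2d$ and $2k\ge\max\{\deg(q),d_p\}$.
\end{remark}

\vspace{1em}
\noindent{\bf Asymptotic convergence for the basic update.}
Lemma~\ref{shift} fails for \eqref{basic}, and some invariant monomials may never appear. We identify a set of monomials that every run produces, and show that it suffices. Put $M^1=2\N^n$ and
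\[
M^{s+1}=(M^s+M^s)\cup\bigl(L(M^s)+2\N^n\bigr).
\]
These sets increase, depend only on $\f$, and are stable under adding $2\N^n$. By Dickson's lemma, applied in each parity class, any subset of $\N^n$ with this stability equals $E+2\N^n$ for a finite $E$. So $M\coloneqq\bigcup_sM^s$ equals $M^{s_0}$ for some $s_0$. Moreover, $\R[M]$ is a finitely generated algebra that contains all $x_i^2$ and is mapped into itself by $\Lie$.

\begin{lemma}\label{forced}
There are constants $C_s\ge0$, depending only on $\f$ and $s$, such that in every run $\A_d^s$ contains all $\tau\in M^s$ with $|\tau|\le2d-C_s$.
\end{lemma}
\begin{IEEEproof}
Take $C_1=0$. Given $C_s$, write $M^s=E+2\N^n$ with $E$ finite, and put
\[
C_{s+1}=C_s+d_f+2+2\max_{\alpha\in E}|\alpha|.
\]
Let $\tau\in M^{s+1}$ with $|\tau|\le2d-C_{s+1}$.

Suppose first that $\tau=\alpha+\alpha'+2\eta$ with $\alpha,\alpha'\in E$ and $\eta\in\N^n$. The four exponents
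\[
\eta,\quad\eta+\alpha,\quad\eta+\alpha+\alpha',\quad\eta+\alpha'
\]
have degree at most $d-C_s/2$. The sums of cyclically consecutive ones lie in $M^s$, hence in $\A_d^s$. Both diagonal sums equal $\tau$, so $\tau\in\A_d^{s+1}$ by Lemma~\ref{four}.

Otherwise $\tau=\alpha+\nu+2\eta$ with $\alpha\in M^s$, $\eta\in\N^n$ and $\alpha\cdot g_\nu\ne0$. Put $\zeta=\alpha+2\eta\in M^s$, so that $|\zeta|\le|\tau|+1$. All elements of $M^s$ of degree at most $|\tau|+3$ lie in $S\coloneqq\A_d^s\cap\N^n_{2d+1-d_f}$. If $\zeta\cdot g_\nu\ne0$, then $\tau\in L(S)\subseteq\A_d^{s+1}$.

If $\zeta\cdot g_\nu=0$, then $\eta\cdot g_\nu\ne0$, so some $i$ has $\eta_i>0$ and $g_{\nu,i}\ne0$. The exponents $\zeta\pm2e_i$ lie in $S$ and are not orthogonal to $g_\nu$, so $\tau\pm2e_i\in L(S)$. Write $\tau-2e_i=\beta+\gamma$ with $\beta,\gamma\in\N^n_{d-2}$. In $G_{d,0}^s$ we then have
\[
\beta\sim\gamma\sim\gamma+2e_i\sim\beta+2e_i\sim\beta.
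\]
Both diagonal sums again equal $\tau$, and Lemma~\ref{four} applies.
\end{IEEEproof}

\begin{lemma}\label{psatz}
Suppose that $\A\subseteq M$. Every $q\in\R[M]$ that is positive on $X$ can be written as
\[
q=\textstyle\sum_{j=0}^m\sigma_jp_j+\sum_{i=1}^n\tilde\sigma_ix_i^2,
\]
where $\sigma_j,\tilde\sigma_i$ are sums of squares of elements of $\R[M]$.
\end{lemma}
\begin{IEEEproof}
The polynomials of this form make up a quadratic module $\mathcal Q$ of $\R[M]$. By Assumption~\ref{ball}, each $x_i^2$ is bounded in the sense of Theorem~\ref{jacobi}. Hence $\x^{2\alpha}$, and then $\x^\alpha$, is bounded for every $\alpha\in M$. By that theorem, it remains to show that a homomorphism $\chi:\R[M]\to\R$ that is nonnegative on $\mathcal Q$ is the evaluation at a point of $X$.

Put $t_i=\sqrt{\chi(x_i^2)}$. Then $|\chi(\x^\alpha)|=t^\alpha$ for $\alpha\in M$. On the monoid $M_+=\{\alpha\in M:t^\alpha>0\}$, the sign $\epsilon(\alpha)=\chi(\x^\alpha)/t^\alpha$ is multiplicative and equals $1$ on even exponents. If $\alpha,\alpha'\in M_+$ have equal parity, then $\epsilon(\alpha)\epsilon(\alpha')=\epsilon(\alpha+\alpha')=1$. So $\epsilon$ defines a character of the subgroup of $\Z_2^n$ formed by the parities of $M_+$. Extend it to $\Z_2^n$ and put $\xi_i=\epsilon(e_i)t_i$. Then $\chi(\x^\alpha)=\xi^\alpha$ for all $\alpha\in M$. Finally $p_j(\xi)=\chi(p_j)\ge0$, so $\xi\in X$.
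\end{IEEEproof}

The algebra $\R[M]$ need not separate the orbits of $R$, so it need not be dense among the invariant functions. It is nevertheless large enough.

\begin{lemma}\label{approx}
Suppose that $\A\subseteq M$. For every $\varepsilon>0$ there are $v,w\in\R[M]$ such that $\rho v-\Lie v$, $w$ and $w-v-1$ are positive on $X$, and $\int_Xw\,\mathrm d\x\le\vol(X_\infty)+\varepsilon$.
\end{lemma}
\begin{IEEEproof}
Let $\pi:\R^n\to\R^K$ be the map whose components are generators of $\R[M]$. As $\Lie$ preserves $\R[M]$, there is a polynomial vector field $F$ on $\R^K$ with $\Lie\pi_i=F_i\circ\pi$ for all $i$. So $\pi$ maps trajectories of $\f$ to trajectories of $F$. The set $Y=\pi(X)$ is compact, and $\pi^{-1}(Y)=X$ because each $p_j$ is a function of $\pi$.

Let $\Phi_t$ be the flow of a smooth, compactly supported vector field $\tilde F$ that equals $F$ near $Y$. Let $h\ge0$ be a smooth function whose zero set is $Y$. For $T>0$ define
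\begin{align*}
V_T(y)&=-T\int_0^Te^{-\rho t}h(\Phi_t(y))\,\mathrm dt,\\
W_T(y)&=\max\{0,1+V_T(y)\}\in[0,1].
\end{align*}
The function $V_T$ is smooth, and integration by parts gives
\[
\rho V_T-\nabla V_T\cdot\tilde F=T\bigl(e^{-\rho T}h\circ\Phi_T-h\bigr),
\]
which is nonnegative on $Y$.

Let $\x\in X$, and suppose that $\Phi_t(\pi(\x))\in Y$ for all $t\ge0$. This curve is a trajectory of $F$. By uniqueness, it is the image of the forward trajectory of $\x$ as long as the latter exists. That trajectory therefore stays in the compact set $\pi^{-1}(Y)=X$, so it exists for all $t\ge0$ and $\x\in X_\infty$. Consequently, $V_T(\pi(\x))\to-\infty$ as $T\to\infty$ for every $\x\in X\setminus X_\infty$. By dominated convergence, we can fix $T$ with $\int_XW_T\circ\pi\,\mathrm d\x\le\vol(X_\infty)+\varepsilon/2$.

For $\delta>0$, the pair $V=V_T+\delta$, $W=W_T+2\delta$ makes $\rho V-\nabla V\cdot F$, $W$ and $W-V-1$ positive on $Y$. This persists when $V$ and $W$ are replaced by polynomials that are close enough to them on a ball containing $Y$, in the $C^1$ norm and the uniform norm respectively. Take $v=V\circ\pi$ and $w=W\circ\pi$ for these polynomials, and note that $\Lie v=(\nabla V\cdot F)\circ\pi$. The bound on the integral holds if $\delta$ and the approximation error are small.
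\end{IEEEproof}

\begin{theorem}\label{basic-thm}
Suppose that every $p_j$ is a polynomial in $x_1^2,\ldots,x_n^2$, and fix $s\ge s_0$ and $l\ge1$. With the basic update and any choice of chordal extensions at each order,
\[
\lim_{d\to\infty}\theta_d^{s,l}=\vol(X_\infty).
\]
If moreover $M=R^\perp$, there is a constant $c$, depending only on $\f$, such that $\theta_d^{s,l}\le\theta_{d-c}$ for all $d\ge d_0+c$.
\end{theorem}
\begin{IEEEproof}
We have $\A\subseteq M^1$. Take $v,w$ from Lemma~\ref{approx} and apply Lemma~\ref{psatz} to $\rho v-\Lie v$, $w$ and $w-v-1$. This gives identities \eqref{sos}, independent of $d$, whose multipliers are sums of squares $q^2$ and $(x_iq)^2$ with $q\in\R[M]$. Each such square has a PSD Gram matrix whose nonzero entries $(\beta,\gamma)$ satisfy $\beta+\gamma\in M$, and hence $\beta+\gamma+\supp(p_j)\subseteq M$.

Only finitely many elements of $M$ arise in this way or occur in $v,w$. By Lemma~\ref{forced}, they all lie in $\A_d^{s_0}\subseteq\A_d^s$ once $d$ is large, whatever the run. By \eqref{contain}, $\vol(X_\infty)\le\theta_d^{s,l}\le\vol(X_\infty)+\varepsilon$ for all large $d$.

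If $M=R^\perp$, put $c=\lceil C_{s_0}/2\rceil$. Lemma~\ref{forced} gives P4 for $P=\langle U\rangle$ and $k=d-c$, and Lemma~\ref{proj} applies.
\end{IEEEproof}

\begin{remark}
For general constraints, Theorem~\ref{basic-thm} holds if $(\A+2\N^n)\cap\N^n_{2d}$ is added to $\A_d^1$. The proof is the same with $M^1=\A+2\N^n$, which contains $2\N^n$ since $0\in\A$. The set $M$ and the constants then depend on $\A$ as well.
\end{remark}

\section{Illustrative examples}\label{example}

The first two examples concern the basic update. The last two show that the thresholds in Theorem~\ref{main} are sharp. All computations are exact.

\subsection{The Lorenz system}
As in \cite{wskm}, take $p_i=1-x_i^2$ for $i=1,2,3$ and
\[
\f=\bigl(10(x_2-x_1),\ x_1(28-x_3)-x_2,\ x_1x_2-\tfrac83x_3\bigr).
\]
Here $R^\perp=\{\alpha:\alpha_1+\alpha_2\text{ is even}\}$. Let $S$ be $R^\perp$ with the odd powers of $x_3$ removed. This set contains $2\N^3$ and is closed under addition and under $L$, so $M\subseteq S$. The set $M^2$ contains $x_1x_2$ and $x_1x_2x_3$, and $\Lie(x_1x_2x_3)$ involves $x_1^2x_3$ and $x_2^2x_3$. Every element of $S$ is a square times $1$ or one of these four monomials, so $M=M^3=S$. By Theorem~\ref{basic-thm}, $\theta_d^{3,1}\to\vol(X_\infty)$ for any chordal extensions.

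\subsection{Failure of the basic update for other constraints}
Take $\dot x=-x$, $p_1=1-x^2$ and $p_2=(2x+1)(4x+1)$. Then $X=[-1,-\frac12]\cup[-\frac14,1]$ and $X_\infty=[-\frac14,1]$. The set $\A_d^1$ consists of the even exponents up to $2d$ and the exponent $1$. The graph $G_{d,0}^1$ consists of two cliques joined by one edge, so it is chordal. With minimal extensions and the basic update, $\A_d^s=\A_d^1$ for all $s$.

Every feasible $v$ thus satisfies $v(x)-v(-x)=2ax$ for some $a\in\R$. Since $v\ge0$ on $X_\infty$, we have $v(x)+v(-x)\ge2|a|x$ on $[0,\frac14]$ and $v(-x)\ge-2|a|x$ on $[\frac12,1]$. From $w\ge\max\{0,1+v\}$ on $X$ we get
\[
\int_Xw\,\mathrm dx\ge\frac54+\frac{|a|}{16}+\max\Bigl\{0,\frac12-\frac{3|a|}4\Bigr\}.
\]
The right side is smallest at $|a|=\frac23$. So $\theta_d^{s,l}\ge\vol(X_\infty)+\frac1{24}$ for all $d,s,l$. Hence Theorem~\ref{main} is false for the basic update, and Theorem~\ref{basic-thm} is false without its hypothesis on the $p_j$.

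\subsection{Sharpness of the condition $2d>n$}
We use two observations here and in the next example. First, call $S\subseteq\N^n_{2d}$ \emph{closed} if every $\Gamma_j(S)$ is chordal and $S$ contains $\A_d^1$, $L(S\cap\N^n_{2d+1-d_f})$ and all the sets $\supp(p_j)+\supp(\Gamma_j(S))$. If $S$ is closed, we can choose at each step a minimal extension inside $\Gamma_j(S)$. This gives a run with the full update whose support sets all lie in $S$.

Second, replace each node of a forest by a clique, and join the cliques of adjacent nodes completely. The resulting graph is chordal, since an induced cycle of length at least four cannot contain two adjacent nodes with the same other neighbors, and so would project to a cycle. Each clique of this graph lies over a node or an edge of the forest.

Let $n\ge2d$ and $\f(\x)=-\x$, and take
\[
p_1=1+x_1,\quad p_2=1+x_2\cdots x_{2d},\quad p_3=1-\|\x\|^2.
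\]
Then $d_0=d$. Put $u=\{1\}$, $u'=\{2,\ldots,2d\}$ and $S=[0]\cup[u]\cup[u']$. Consider the graph on $\{y\in\Z_2^n:|y|\le d\}$ that joins nodes differing by $u$ or $u'$. A cycle in it would be a whole coset of $\langle u,u'\rangle$. But some member of such a coset contains $1$ and at least $d$ elements of $u'$, so it is not a node. The graph is thus a forest, and $\Gamma_0(S)$ is chordal.

The graph $\Gamma_3(S)$ is an induced subgraph of $\Gamma_0(S)$, and $\Gamma_2(S)$ has a single node. In $\Gamma_1(S)$ we have $|\beta+\gamma|\le2d-2$, so $\beta\sim\gamma$ exactly when $\bar\beta\oplus\bar\gamma\in\{0,u\}$. These graphs are chordal, and $\supp(p_j)+\supp(\Gamma_j(S))\subseteq S$ in each case. As $L(S)\subseteq S$, the set $S$ is closed. It misses $x_1\cdots x_{2d}\in R^\perp$. So for every pair $(n,d)$ with $2d\le n$, some run never reaches the sign symmetry blocks.

\subsection{Sharpness of the factor $2/3$}
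Let $t\ge2$. We use the states $(\x,z)\in\R^{8t}\times\R$ and the constraints $1-x_i^2\ge0$, $1-z^2\ge0$. Split the variables $\x$ into four groups of size $t$ and two groups of size $2t$. Let $m_1,\ldots,m_4$ and $a,b$ be the products of the variables in these groups, and put
\[
q=am_1m_2+am_3m_4+bm_1m_3-bm_2m_4.
\]
The system is $\dot\x=0$, $\dot z=3\rho(4+q(\x))$. It satisfies the hypothesis on $X$ of Theorem~\ref{main}(ii), and $d_f=4t$.

\begin{proposition}
Let $k=2t$ and $d=3t-1$, so that $3k=2d+2$. Then $\theta_k=0$, but some run with the full update and minimal extensions has $\inf_{s,l}\theta_d^{s,l}>0$.
\end{proposition}
\begin{IEEEproof}
We have
\begin{align*}
2(3+q)={}&(a+m_1m_2+m_3m_4)^2\\
&+(b+m_1m_3-m_2m_4)^2+\textstyle\sum_\omega(1-\omega^2),
\end{align*}
where $\omega$ runs over the six monomials inside the squares. For $\omega=x_{i_1}\cdots x_{i_k}$,
\[
1-\omega^2=\textstyle\sum_{e=1}^k(x_{i_1}\cdots x_{i_{e-1}})^2(1-x_{i_e}^2).
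\]
Also $2(1\pm z)=(1\pm z)^2+(1-z^2)$. For $v=-z-2$ and $w=0$ we get $w-v-1=1+z$ and $\rho v-\Lie v=\rho(1-z)+3\rho(3+q)$. This pair is therefore feasible at order $k$, and $\theta_k=0$.

Now consider the order $d$, which is at least $d_0=2t+1$. Let $u_1,\ldots,u_4$ be the exponents of the four terms of $q$, in the order written. Let $S$ consist of the monomials $\x^\alpha z^e$ of degree at most $2d$ with $\bar\alpha\in\{0,u_1,\ldots,u_4\}$. A monomial in $S$ of degree at most $2d+1-d_f=2t-1$ has $\bar\alpha=0$, so $\Lie$ maps it into $\R[S]$. Also $\A_d^1\subseteq S$. As the constraints are even, each $\Gamma_j(S)$ is an induced subgraph of $\Gamma_0(S)$, and $\supp(p_j)+\supp(\Gamma_j(S))\subseteq S$.

Consider the graph on $\{y\in\Z_2^{8t}:|y|\le d\}$ that joins nodes differing by some $u_i$. For $i\le2<j$ we have $|u_i\oplus u_j|=6t>2d$, so edges of types $u_i$ and $u_j$ never meet. A cycle would thus be a whole coset of $\langle u_1,u_2\rangle$ or of $\langle u_3,u_4\rangle$. Each of the $6t$ elements of $u_1\cup u_2$, respectively $u_3\cup u_4$, belongs to two members of such a coset. The sizes of the four members would add up to at least $12t>4d$, which is impossible. So this graph is a forest, and $S$ is closed. Take a run whose graphs stay in the $\Gamma_j(S)$.

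Define a linear functional $\ell$ on $\R[S]$ by $\ell(\x^\alpha z^e)=0$ for $e>0$, and
\[
\ell(\x^\alpha)=\begin{cases}1,&\bar\alpha\in\{0,u_4\},\\-1,&\bar\alpha\in\{u_1,u_2,u_3\}.\end{cases}
\]
If $h$ is supported on a clique of $\Gamma_j(S)$, then the terms of $h^2p_j$ have $\x$-parity in $\{0,u_i\}$ for a single $i$. Choose $\xi\in\{\pm1\}^{8t}$ with $\xi^{u_i}=\ell(\x^{u_i})$. Then $\ell(h^2p_j)=(h^2p_j)(\xi,0)\ge0$. By Theorem~\ref{agler}, $\ell$ is nonnegative on the right sides of \eqref{sos} at any feasible point of the run.

At such a point, $v$ is even in each $x_i$, so
\[
\ell(\Lie v)=3\rho\,\ell(\partial_zv)\,\ell(4+q)=0.
\]
Hence $\ell(v)\ge0$ and $\ell(w)\ge1$. On the finite-dimensional space $\R[S]$ we have $|\ell(w)|\le C\int_X|w|$ for some $C>0$. Since $w\ge0$ on $X$, it follows that $\theta_d^{s,l}\ge1/C$ for all $s,l$.
\end{IEEEproof}

Thus for every even $k\ge4$, the order $d=3k/2$ in Theorem~\ref{main}(ii) cannot be lowered by one. In particular, $2/3$ cannot be replaced by a larger constant.

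\section{Conclusions}\label{con}
Maximal chordal extensions are not needed for the term-sparse hierarchy to converge. With the full update, any extensions recover the sign symmetry reduction once $2d>n$, and on the usual constraint sets they lose at most a third of the relaxation order, up to rounding, in any dimension. With the original update, they converge to the volume of the MPI set when the constraints are even in each variable. Two questions remain open. We do not know whether the step bounds in Theorem~\ref{main} are of the right order. We also do not know the least $d$, as a function of $n$, that guarantees $\theta_d^{s,l}=\theta_d$; our sharp threshold $2d>n$ concerns the blocks.

\end{document}
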